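# Sharp Recovery Conditions for ℓ₁ Identification of Switched Linear Systems with Lagged Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the ℓ₁-norm estimator for switched linear systems whose regressor consists of $L$ lags of an $m$-channel stationary Gaussian input. The input has bounded spectral density, and the regressor has nonsingular covariance. Suppose that all subsystems but one together occupy at most a fraction $\beta<\beta_0\approx0.239$ of the record. We prove that $O(L(m+\log L))$ samples then suffice, with high probability, to identify the dominant subsystem under every switching sequence, including sequences chosen after the input is seen. The implied constant depends on $\beta$ and on the conditioning of the input. Recovery is exact without noise and stable with noise. For white input, neither the fraction nor the order of the record length can be improved for this estimator. The proof is based on a transport argument in the frequency domain.

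**Keywords:** Sparse optimization, ℓ₁-norm minimization, system identification, switched linear systems, random Toeplitz matrices

## 1. INTRODUCTION

A switched linear (SL) system alternates between several linear subsystems. When the switching sequence is not recorded, the parameters and the partition of the data have to be found together. Vidal et al. (2003) treated this problem algebraically. Bako (2011) observed that the residual of a frequently active subsystem is sparse, so that ℓ₁ decoding (Candès and Tao (2005)) applies; see also Bako and Ohlsson (2016).

Jiang and Fang (2015) proved that the ℓ₁-norm estimator recovers the dominant subsystem, and is robust to bounded noise, if the data matrix satisfies a *balance* condition. They could guarantee balance only for independent standard Gaussian regressors, and they raised the question of more general inputs. The restriction is serious, because in a system with memory consecutive regressors share most of their entries.

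For independent Gaussian regressors the behavior of the estimator is well understood. Dwork et al. (2007) found that it corrects any fraction of errors below $\beta_0\approx0.239$, using a number of samples linear in the dimension. Karmalkar and Price (2019) refined the noise bound. Other estimators for corrupted outputs are also analyzed with independent regressors (Karmalkar et al. (2019); Diakonikolas et al. (2026)).

Less is known for lagged regressors. The closest work is Xu et al. (2014), where ℓ₁ decoding with a Gaussian Toeplitz matrix is shown to correct a positive fraction of arbitrary errors as the record grows with the order fixed. For white input, one can also split the record into $L$ subrecords with independent regressors. This reaches $\beta_0$, but needs on the order of $mL^2$ samples. Nearly linear bounds are available for quadratic functionals of such matrices (Meckes (2007); Krahmer et al. (2014); Djehiche et al. (2021)), but these do not yield balance. Dirksen et al. (2020) obtain ℓ₁ estimates for randomly subsampled circulant matrices acting on sparse vectors.

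In this paper we determine the order of the record length needed for balance with lagged Gaussian regressors. The contributions are as follows.

- For stationary Gaussian input with bounded spectral density and nonsingular regressor covariance, balance holds at every fixed fraction below $\beta_0$ with $O(L(m+\log L))$ samples. The constant depends on the fraction and on the conditioning (Theorem 9).
- If the switching sequence is independent of the input, $\beta_0$ may be replaced by $1/2$ (Theorem 10).
- Exact recovery extends to noise-free switched autoregressive systems whose subsystems are close enough to a stable dominant one (Corollary 12).
- For white input, the fraction $\beta_0$ and the order $L(m+\log L)$ are optimal for the estimator under arbitrary switching. For a single white input and any fixed $\beta\in[0.1,\beta_0)$, the critical length is $(\beta_0-\beta)^{-2}L\log L$ up to absolute constants as $L\to\infty$ (Theorems 9 and 14).

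The value $\beta_0$ and the form of the noise bound come from the works above. To our knowledge, the record length and the matching lower bound are new. Our main tool, Lemma 6, combines two known ideas. One is the sequential coupling of Marton (1986) and Talagrand (1996). The other is to bound the bias of a data-dependent choice by its entropy (Russo and Zou (2016); Asadi et al. (2018)).

Section 2 states the problem. Section 3 proves a uniform law of large numbers for lagged regressors, and Section 4 applies it to the ℓ₁-norm estimator. Section 5 gives the lower bounds, and Section 6 concludes.

**Notation:** For $z\in\mathbb R^N$ and $\mathcal K\subseteq\{1,\dots,N\}$, $z_{\mathcal K}$ is the subvector indexed by $\mathcal K$. For $M\succ0$, $\|x\|_M=(x^TMx)^{1/2}$. We write $x_+=\max(x,0)$, and $Z$ denotes a standard normal variable. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Finally,
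$$\tau=\sqrt{2\log2},\qquad \beta_0=\mathbb P\{|Z|>\tau\}\approx0.239 .$$

## 2. PROBLEM FORMULATION

The data are generated by
$$y(t)=\theta_{\sigma(t)}^T\varphi(t)+e(t),\qquad t=1,\dots,N, \tag{1}$$
where $\sigma(t)\in\{1,\dots,s\}$ is unknown and
$$\varphi(t)=[u(t)^T\ \ u(t-1)^T\ \cdots\ u(t-L+1)^T]^T\in\mathbb R^n,\qquad n=mL .$$
Put $\mathcal I_i=\{t:\sigma(t)=i\}$, $N_i=|\mathcal I_i|$, $X=[\varphi(1)\cdots\varphi(N)]$ and $Y=[y(1)\cdots y(N)]^T$. The ℓ₁-norm estimator is any
$$\hat\theta\in\arg\min_\theta\|Y-X^T\theta\|_1 . \tag{2}$$

**Assumption 1.** (Inputs). The process $u(t)\in\mathbb R^m$, $t\in\mathbb Z$, is centered, stationary and Gaussian. It has a spectral density $S(\omega)\preceq\bar sI$, normalized so that standard white noise has $S=I$. The matrix $\Sigma=\mathbb E\,\varphi(t)\varphi(t)^T$ is nonsingular. We put $\kappa=\bar s/\lambda_{\min}(\Sigma)\ge1$.

**Example 2.** (Switched FIR systems). For standard white input, $\kappa=1$ and $X^T$ is a Gaussian block Toeplitz matrix. The independent regressors of Jiang and Fang (2015) are the case $L=1$.

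**Example 3.** (Autoregressive regressors). Let $y^0$ be the stationary response of a stable linear system to scalar white noise $w$. Then $u(t)=[y^0(t-1)\ \ w(t)]^T$ satisfies Assumption 1 whenever $\Sigma$ is nonsingular. The spectral density is singular here, which the assumption permits.

**Definition 4.** Put $\Delta_{\mathcal K}(z)=\|z_{\mathcal K^c}\|_1-\|z_{\mathcal K}\|_1$. The matrix $X^T$ is *$k$-balanced with margin $\varsigma>0$* if $\Delta_{\mathcal K}(X^Tv)\ge\varsigma\|v\|_\Sigma$ for all $v\in\mathbb R^n$ and all $|\mathcal K|\le k$.

Apart from normalization, this is the condition of Jiang and Fang (2015). The next lemma is the standard argument behind their Theorems 17 and 19.

**Lemma 5.** If $\Delta_{\mathcal I_1^c}(X^Tv)\ge\varsigma\|v\|_\Sigma$ for all $v$, where $\varsigma>0$, then
$$\|\hat\theta-\theta_1\|_\Sigma\le\frac2\varsigma\sum_{t\in\mathcal I_1}|e(t)| .$$

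**Proof.** Let $z=X^T(\hat\theta-\theta_1)$ and $r=Y-X^T\theta_1$, so that $r_t=e(t)$ on $\mathcal I_1$. Optimality and the triangle inequality give
$$0\ge\|r-z\|_1-\|r\|_1\ge\|z_{\mathcal I_1}\|_1-2\|r_{\mathcal I_1}\|_1-\|z_{\mathcal I_1^c}\|_1 .\qquad\square$$

## 3. A UNIFORM LAW FOR LAGGED REGRESSORS

A direct union bound over $v$ is wasteful. The entries of $X^Tv$ can be correlated over $L$ steps, which weakens concentration by a factor $L$, while a net of directions has exponentially many points in $n$. However, strong correlation arises only from frequency bands in which the filter $v$ has large gain, and there are few such bands. We will reveal the bands in decreasing order of gain.

We use two classical facts about the standard Gaussian measure $\gamma$ on a Euclidean space.

**(T)** For every probability measure $P\ll\gamma$, there is a coupling $(\xi,\xi')$ of $P$ and $\gamma$ with $\mathbb E\|\xi-\xi'\|_2^2\le2\,\mathrm{KL}(P\|\gamma)$ (Talagrand (1996)). Optimal couplings can be chosen to depend measurably on a parameter (Villani (2009), Corollary 5.22).

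**(G)** If $F$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\Lambda^2/2}$ under $\gamma$, for all real $\lambda$ (Boucheron et al. (2013), Theorem 5.5).

Divide $[0,\pi]$ into $L$ consecutive bands $\Omega_b$ of length $\pi/L$, with centers $\omega_b=\pi(b-\frac12)/L$. Define $N\times N$ symmetric matrices $\Gamma_b$ by
$$x^T\Gamma_bx=\frac1\pi\int_{\Omega_b}\Big|\sum_tx_te^{it\omega}\Big|^2d\omega .$$
They are positive definite and sum to $I$. For any $x,x_1,\dots,x_L$, Cauchy–Schwarz gives
$$\sum_bx^Tx_b\le\sum_b\|x\|_{\Gamma_b}\|x_b\|_{\Gamma_b^{-1}}\le\|x\|_2\Big(\sum_b\|x_b\|_{\Gamma_b^{-1}}^2\Big)^{1/2}.$$
Therefore
$$\Big\|\sum_bx_b\Big\|_2^2\le\sum_b\|x_b\|^2_{\Gamma_b^{-1}} . \tag{3}$$

Let $Q$ be a finite set of *symbols*. Each $q\in Q$ has a band $b(q)$, a weight $a_q\ge0$, and a centered Gaussian vector $Z_q\in\mathbb R^N$. All coordinates of $Z_q$ have the same variance $\nu_q$, and $\operatorname{Cov}(Z_q)\preceq a_q\Gamma_{b(q)}$. The families of vectors belonging to different bands are mutually independent. A *word* $w$ is a set containing exactly one symbol from each band, and $Z_w=\sum_{q\in w}Z_q$.

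**Lemma 6.** Let $\mathcal W$ be a nonempty family of words, each satisfying $\sum_{q\in w}a_q\le A$ and $V_0\le\sum_{q\in w}\nu_q\le V_1$. For nonrandom 1-Lipschitz functions $f_1,\dots,f_N$,
$$\mathbb E\max_{w\in\mathcal W}\frac1N\sum_t\Big[f_t(Z_w(t))-\mathbb Ef_t(\sqrt{V_1}Z)\Big]\le\sqrt{V_1-V_0}+\sqrt{\frac{2A(1+2\log|Q|)}N}.$$

**Proof.** Discard the symbols that occur in no word of $\mathcal W$. Then $a_q\le A$ for all $q$, and $|Q|\ge L$. Let $w^*$ be the maximizing word, and list its symbols as $q_1,\dots,q_L$ with $a_{q_1}\ge\dots\ge a_{q_L}$. Ties are broken by fixed rules. Write $\gamma_q$ for the law of $Z_q$, and put
$$\xi_j=Z_{q_j},\qquad H_j=(q_1,\xi_1,\dots,q_j,\xi_j).$$

*Step 1: a weighted entropy bound.* For fixed symbols $p_1,\dots,p_j$ from distinct bands and a Borel set $E$, independence gives
$$\mathbb P\{(q_1,\dots,q_j)=(p_1,\dots,p_j),\ (\xi_1,\dots,\xi_j)\in E\}\le(\gamma_{p_1}\otimes\dots\otimes\gamma_{p_j})(E).$$
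So $H_j$ has density at most one with respect to the measure that counts symbol sequences and uses these product laws for the vectors.

This density equals $\prod_{i\le j}\pi_i(q_i)\rho_i(\xi_i)$. Here $\pi_i(q)=\mathbb P\{q_i=q\mid H_{i-1}\}$, and $\rho_i$ is the density, relative to $\gamma_{q_i}$, of the conditional law of $\xi_i$ given $(H_{i-1},q_i)$. Thus, almost surely,
$$\sum_{i\le j}\big[\log\rho_i(\xi_i)+\log\pi_i(q_i)\big]\le0\qquad\text{for every }j. \tag{4}$$
All terms are integrable. Indeed, $\log\pi_i(q_i)$ and the negative part of $\log\rho_i(\xi_i)$ always are, and (4) then controls the positive parts.

The weights are nonnegative and nonincreasing along every outcome. Summation by parts in (4) therefore gives
$$\sum_ja_{q_j}\log\rho_j(\xi_j)\le\sum_ja_{q_j}\log\frac1{\pi_j(q_j)}.$$
Let $\mathcal D_j=\mathbb E[\log\rho_j(\xi_j)\mid H_{j-1},q_j]$. This is the relative entropy of the conditional law of $\xi_j$ with respect to $\gamma_{q_j}$. Since $p\log(1/p)\le2p\log|Q|+|Q|^{-2}$ on $[0,1]$,
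$$\mathbb E\Big[a_{q_j}\log\frac1{\pi_j(q_j)}\Bigm|H_{j-1}\Big]\le2\log|Q|\;\mathbb E[a_{q_j}\mid H_{j-1}]+\frac A{|Q|}.$$
Summing over $j\le L\le|Q|$, we obtain
$$\sum_j\mathbb E[a_{q_j}\mathcal D_j]\le A(1+2\log|Q|). \tag{5}$$

*Step 2: coupling.* Let $U_1,\dots,U_L$ be independent uniform variables, independent of all $Z_q$. Apply (T) conditionally on $(H_{j-1},q_j)$, after a linear change of variables on the support of $\gamma_{q_j}$. This gives a vector $\xi_j'$, a function of $(H_j,U_j)$, whose conditional law is $\gamma_{q_j}$ and which satisfies
$$\mathbb E\Big[\|\xi_j-\xi_j'\|^2_{\Gamma_{b(q_j)}^{-1}}\Bigm|H_{j-1},q_j\Big]\le2a_{q_j}\mathcal D_j .$$
By (3) and (5),
$$\mathbb E\Big\|Z_{w^*}-\sum_j\xi_j'\Big\|_2^2\le2A(1+2\log|Q|). \tag{6}$$

*Step 3: the coupled coordinates.* Conditioning also on $U_1,\dots,U_{j-1}$ leaves the conditional law of $\xi_j'$ unchanged, and it determines $\xi_1',\dots,\xi_{j-1}'$. Put $V=\sum_j\nu_{q_j}$. Conditioning successively for $j=L,\dots,1$ yields, for each $t$ and each real $\lambda$,
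$$\mathbb E\exp\Big(i\lambda\sum_j\xi_j'(t)+\frac{\lambda^2V}2\Big)=1 .$$
Take $Z$ independent of everything above. Then
$$\zeta(t)=\sum_j\xi_j'(t)+\sqrt{V_1-V}\,Z$$
has characteristic function $e^{-\lambda^2V_1/2}$, so it has the law of $\sqrt{V_1}Z$. The left side in the lemma is consequently at most $N^{-1}\sum_t\mathbb E|Z_{w^*}(t)-\zeta(t)|$. Now apply Cauchy–Schwarz and (6). $\square$

We next encode filters as words. In the rest of this section, rescale the input so that $\lambda_{\min}(\Sigma)=1$. Then $S\preceq\kappa I$ and $\|v\|_2\le\|v\|_\Sigma$.

For a bounded measurable $\psi:[0,\pi]\to\mathbb C^m$, extended by $\psi(-\omega)=\overline{\psi(\omega)}$, let $z_\psi\in\mathbb R^N$ be the output at times $1,\dots,N$ of the filter $\psi^T$ driven by $u$. The spectral representation of $u$ gives the following facts.

- The vector $z_\psi$ is Gaussian and real-linear in $\psi$. Its coordinates have a common variance, at most $\frac\kappa\pi\int_0^\pi\|\psi\|_2^2\,d\omega$.
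- Filters with disjoint supports have independent outputs.
- We have $\operatorname{Cov}(z_\psi)\preceq\kappa\sup\|\psi\|_2^2\,I$. If $\psi$ is supported in $\Omega_b$, then $I$ can be replaced by $\Gamma_b$.

For $v=[v_0^T\cdots v_{L-1}^T]^T$, we have $X^Tv=z_{\psi_v}$ with $\psi_v(\omega)=\sum_lv_le^{-il\omega}$.

Define $p_r(\omega)=(2L(\omega-\omega_b))^r/r!$ for $\omega\in\Omega_b$. Then $|p_r|\le P_r:=\pi^r/r!$ and $\sum_rP_r=e^\pi$.

We also need a quantizer. For $0<\eta\le1/4$, take an $\eta$-net of the unit sphere of $\mathbb R^D$ with at most $(3/\eta)^D$ points. Let $\mathcal C(D,\eta)$ consist of their multiples by $0,\eta,2\eta,\dots$, up to length $2\sqrt L$. Then
$$|\mathcal C(D,\eta)|\le(3\sqrt L/\eta)(3/\eta)^D .$$
Rounding the length downward, every $x$ with $\|x\|_2\le2\sqrt L$ has a representative $\tilde x\in\mathcal C(D,\eta)$ with
$$\|\tilde x\|_2\le\|x\|_2,\qquad\|x-\tilde x\|_2\le\eta(1+\|x\|_2). \tag{7}$$

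**Lemma 7.** Suppose $N\ge L(m+\log L)$. Let $M_r$ be the supremum of $N^{-1}\|z_\psi\|_1$ over the filters $\psi=p_r\sum_bx_b\mathbf 1_{\Omega_b}$ with $x_b\in\mathbb C^m$ and $\sum_b\|x_b\|_2^2\le L$. Then $\mathbb EM_r\le C\sqrt\kappa P_r$.

**Proof.** Quantize each $x_b$ in $\mathcal C(2m,1/4)$. By (7), the quantized array stays in the ball, and $\sum_b\|x_b-\tilde x_b\|_2^2\le L/4$. Since $N^{-1}\|z_\psi\|_1$ is a seminorm of the array, $M_r$ is at most twice its maximum over quantized arrays in the ball.

Apply Lemma 6 with symbols $(b,\tilde x_b)$, weights $\kappa P_r^2\|\tilde x_b\|_2^2$, and $f_t=|\cdot|$. We may take $A=\kappa P_r^2L$, $V_0=0$ and $V_1=\kappa P_r^2$. Since $\log|Q|\le C(m+\log L)$, the claim follows. $\square$

**Theorem 8.** There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $0<\delta\le1/2$, and suppose
$$N\ge C_0\,\kappa\,\delta^{-2}L\big(m\log^2(\kappa/\delta)+\log L\big). \tag{8}$$
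Then, for nonrandom 1-Lipschitz functions $f_1,\dots,f_N$,
$$\sup_{\|v\|_\Sigma=1}\frac1N\sum_t\big[f_t(v^T\varphi(t))-\mathbb Ef_t(Z)\big]\le\delta \tag{9}$$
with probability at least $1-p_N$, where $p_N=\exp(-\delta^2N/(8\kappa L))$.

**Proof.** Let $\|v\|_\Sigma=1$. Taylor expansion on $\Omega_b$ gives
$$\psi_v=\sum_{r\ge0}x_{b,r}\,p_r,\qquad x_{b,r}=\sum_{l=0}^{L-1}v_l\Big(\frac{-il}{2L}\Big)^re^{-il\omega_b}.$$
The centers $\omega_b$ are among $2L$ equally spaced points of the circle. By the discrete Parseval identity,
$$\sum_b\|x_{b,r}\|_2^2\le2L\,4^{-r},\qquad\sum_{b,r}\|x_{b,r}\|_2^2\le3L. \tag{10}$$

Set $\eta=c\delta^2/\sqrt\kappa$ with $c$ small, and let $d=\lceil\log_2(1/\eta)\rceil$. For each $b$, quantize the whole vector $(x_{b,0},\dots,x_{b,d-1})$ by a point $\tilde x_b\in\mathcal C(2md,\eta)$. Put $\tilde x_{b,r}=0$ for $r\ge d$, and let $\tilde\psi_v$ be the filter with coefficients $\tilde x_{b,r}$. By (7) and (10),
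$$\sum_b\|x_{b,r}-\tilde x_{b,r}\|_2^2\le9\eta^2L\qquad\text{for every }r\ge0. \tag{11}$$

This has two consequences. First, Lemma 7 gives
$$\mathbb E\sup_vN^{-1}\|X^Tv-z_{\tilde\psi_v}\|_1\le3\eta\sum_r\mathbb EM_r\le C\eta\sqrt\kappa. \tag{12}$$
Here the expansion of $X^Tv$ holds almost surely for all $v$ at once, because it is linear in $v$. Second, the coordinates of $X^Tv$ have variance one. By (11), those of $z_{\tilde\psi_v}$ therefore have standard deviation within $\varepsilon=3e^\pi\eta\sqrt\kappa<1$ of one.

Apply Lemma 6 to the finitely many words $\{(b,\tilde x_b)\}_{b\le L}$ obtained in this way. On $\Omega_b$ we have $\|\tilde\psi_v\|_2\le e^\pi\|\tilde x_b\|_2$, so we use the weights $e^{2\pi}\kappa\|\tilde x_b\|_2^2$. The parameters are
$$A=3e^{2\pi}\kappa L,\qquad V_0=(1-\varepsilon)^2,\qquad V_1=(1+\varepsilon)^2,$$
and
$$\log|Q|\le C\big(m\log^2(\kappa/\delta)+\log L\big).$$
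Also $|\mathbb Ef_t(\sqrt{V_1}Z)-\mathbb Ef_t(Z)|\le\varepsilon$. Together with (12), this bounds the expectation of the supremum in (9) by
$$C\eta\sqrt\kappa+\varepsilon+2\sqrt\varepsilon+C\sqrt{\frac{\kappa L(1+\log|Q|)}N}.$$
This is at most $\delta/2$ when $c$ is small and $C_0$ is large.

Finally, write the finitely many input samples in $X$ as a linear function of a standard Gaussian vector. Since $\|\psi_v\|_2^2\le L$, we have $\operatorname{Cov}(X^Tv)\preceq\kappa LI$. The supremum in (9) is therefore a $\sqrt{\kappa L/N}$-Lipschitz function of that vector. By (G), it exceeds its mean by more than $\delta/2$ with probability at most $p_N$. $\square$

## 4. ℓ₁-NORM MINIMIZATION APPROACH

We can now prove the main result. Define the 1-Lipschitz function
$$g(z)=|z|-2(|z|-\tau)_+ .$$
The choice of $\tau$ gives $2\,\mathbb E[|Z|\mathbf 1_{|Z|>\tau}]=\mathbb E|Z|$, and hence $\mathbb Eg(Z)=2\tau\beta_0$.

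**Theorem 9.** Let Assumption 1 hold, let $0\le\beta<\beta_0$, and put $\delta=\beta_0-\beta$. Suppose that $N$ satisfies (8). With probability at least $1-p_N$, the matrix $X^T$ is $\lfloor\beta N\rfloor$-balanced with margin $\delta N$. On this event,
$$\|\hat\theta-\theta_1\|_\Sigma\le\frac2{\delta N}\sum_{t\in\mathcal I_1}|e(t)| \tag{13}$$
simultaneously for every number of subsystems, all parameters, every noise sequence, and every switching sequence with $N_1\ge(1-\beta)N$. In particular, $\hat\theta=\theta_1$ if there is no noise on $\mathcal I_1$.

**Proof.** Apply Theorem 8 with $f_t=-g$. Let $\|v\|_\Sigma=1$, $z=X^Tv$ and $|\mathcal K|\le\beta N$. Since $\|z_{\mathcal K}\|_1\le\tau|\mathcal K|+\sum_t(|z_t|-\tau)_+$,
$$\Delta_{\mathcal K}(z)\ge\sum_tg(z_t)-2\tau\beta N\ge(2\tau-1)\delta N\ge\delta N .$$
Balance follows by homogeneity, and (13) follows from Lemma 5. $\square$

If $|e(t)|\le\rho$, the right side of (13) is at most $2\rho/\delta$, whatever $L$, $m$ and $N$ are. When the switching does not react to the input, a majority with a fixed margin is enough.

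**Theorem 10.** Let Assumption 1 and (8) hold with $0<\delta\le1/2$. Suppose that $\sigma$ is independent of $u$ and that $N_1\ge(\frac12+\delta)N$. With probability at least $1-p_N$,
$$\|\hat\theta-\theta_1\|_\Sigma\le\frac4{\delta N}\sum_{t\in\mathcal I_1}|e(t)|$$
simultaneously for all parameters and all noise sequences.

**Proof.** Condition on $\sigma$. Apply Theorem 8 with $f_t=-|\cdot|$ on $\mathcal I_1$ and $f_t=|\cdot|$ elsewhere. For $\|v\|_\Sigma=1$,
$$\Delta_{\mathcal I_1^c}(X^Tv)\ge\sqrt{2/\pi}\,(2N_1-N)-\delta N\ge\delta N/2 .$$
Apply Lemma 5. $\square$

The fraction $1/2$ cannot be lowered in general. With two subsystems and no noise, the theorem itself shows that (2) returns $\theta_2$ when $N_2\ge(\frac12+\delta)N$.

**Corollary 11.** Let Assumption 1 and (8) hold with $0<\delta\le1/2$, and let $e=0$. Suppose that $\sigma$ and the distinct vectors $\theta_i$ are nonrandom, and that $N_i-\sum_{j>i}N_j\ge2\delta N$ for every $i$. Solve (2), delete the samples fitted exactly, and repeat. With probability at least $1-sp_N$, this recovers all $\theta_i$ and all $\mathcal I_i$.

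**Proof.** Since $\Sigma\succ0$, almost surely $\theta_i$ fits exactly the samples in $\mathcal I_i$. At stage $i$, repeat the proof of Theorem 10 with $f_t=0$ on $\mathcal I_1\cup\dots\cup\mathcal I_{i-1}$. Take a union bound over the stages. $\square$

We next allow past outputs in the regressor. Let $w$ be scalar Gaussian white noise, and consider (1) with
$$\varphi(t)=[y(t-1)\ \ w(t)\ \cdots\ y(t-L)\ \ w(t-L+1)]^T .$$
Assume that subsystem 1 is stable. Let $y^0$ be its noise-free stationary response, and let $\varphi^0$ be the corresponding regressor, as in Example 3. Let $G$ be the ℓ₁ norm of the impulse response from equation error to output for this subsystem. Put $D=\sum_j\max_i|\theta_{i,j}-\theta_{1,j}|$, where $\theta_{i,j}$ is the $j$-th entry of $\theta_i$.

**Corollary 12.** Suppose that $\varphi^0$ satisfies Assumption 1 with $m=2$, and let $\Sigma,\bar s,\kappa$ refer to $\varphi^0$. Let $e=0$, and let $y(t)=y^0(t)$ for $t\le0$. Let $0\le\beta<\beta_0$ and $\delta=\beta_0-\beta$. Assume (8) and
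$$GD\sqrt{\kappa L}\le\delta/8 .$$
With probability at least $1-2p_N$, we have $\hat\theta=\theta_1$ for every switching sequence with $N_1\ge(1-\beta)N$.

**Proof.** Apply Theorem 9 to $\varphi^0$, and apply Theorem 8 to it with $f_t=|\cdot|$. The latter gives $\sum_t|\varphi_j^0(t)|\le2N\sqrt{\bar s}$ for every $j$.

The difference $y-y^0$ is the response of subsystem 1 to the equation error $(\theta_{\sigma(t)}-\theta_1)^T\varphi(t)$. Hence $E=\sum_{t=1}^N|y(t)-y^0(t)|$ satisfies
$$E\le GD(E+2N\sqrt{\bar s}).$$
As $GD\le1/2$, we get $E\le4GDN\sqrt{\bar s}$. Therefore
$$\sum_t|v^T(\varphi(t)-\varphi^0(t))|\le\sqrt L\,\|v\|_2E\le\tfrac12\delta N\|v\|_\Sigma .$$
The actual data matrix is thus balanced with margin $\delta N/2$, and Lemma 5 applies. $\square$

## 5. LIMITS OF THE ℓ₁-NORM ESTIMATOR

In this section the input is standard white noise. We say that the estimator *fails at level $\beta$* on a given input if there is a noise-free record, with at most two subsystems and $N_1\ge(1-\beta)N$, for which $\theta_1$ is not the unique minimizer in (2).

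Put $k=\lfloor\beta N\rfloor$ and
$$\Psi(z)=\max_{|\mathcal K|=k}\big(\|z_{\mathcal K}\|_1-\|z_{\mathcal K^c}\|_1\big).$$
This function is 1-Lipschitz for the ℓ₁ norm. If $\Psi(X^Tv)>0$ for some $v$, the estimator fails. To see this, activate $\theta_2=\theta_1+v$ on the maximizing set; then $\theta_2$ has smaller cost than $\theta_1$.

We look for $v$ among narrowband filters. For $\ell\le L$, let $\mathcal F_\ell$ be the set of multiples of $\pi/\ell$ in $[\pi/4,3\pi/4]$. For $\omega\in\mathcal F_\ell$, let $v^\omega$ act on the first input channel with coefficients $\sqrt{2/\ell}\cos(\omega l)$, $0\le l<\ell$. Then $\|v^\omega\|_2=1$. Write $z^\omega=X^Tv^\omega$.

**Lemma 13.** Fix $\varepsilon>0$. Suppose that $\mathbb P\{\Psi(z^\omega)\ge3\varepsilon N\}\ge\ell^{-1/8}$ for every $\omega\in\mathcal F_\ell$. Then $\max_\omega\Psi(z^\omega)>0$ with probability tending to one as $\ell\to\infty$, uniformly in $N$.

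**Proof.** For large $\ell$, choose $J=\lfloor\ell^{1/4}\rfloor$ frequencies in $\mathcal F_\ell$ at mutual distance at least $1/J$. For each of them, write $z^\omega=z^\omega_{\rm in}+z^\omega_{\rm out}$, where $z^\omega_{\rm in}$ is produced by the part of the filter within distance $1/(2J)$ of $\omega$. The $J$ vectors $z^\omega_{\rm in}$ are independent.

Summing a geometric series shows that the squared gain of $v^\omega$ at $\omega'\in[0,\pi]$ is at most $C/(\ell|\omega'-\omega|^2)$. So the coordinates of $z^\omega_{\rm out}$ have variance at most $CJ/\ell$, and
$$\mathbb P\{\|z^\omega_{\rm out}\|_1>\varepsilon N\}\le CJ/(\varepsilon^2\ell).$$
It follows that $\mathbb P\{\Psi(z^\omega_{\rm in})\ge2\varepsilon N\}\ge\frac12\ell^{-1/8}$ for large $\ell$. Hence some chosen frequency has $\Psi(z^\omega)\ge\varepsilon N$, except with probability at most
$$\exp(-J\ell^{-1/8}/2)+CJ^2/(\varepsilon^2\ell).$$
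This tends to zero. $\square$

**Theorem 14.** Let the input be standard white noise, and fix $\beta\in(0,1/2)$.

(a) If $N<mL$, the estimator fails at level $\beta$.

(b) If $\beta>\beta_0$, it fails at level $\beta$ with probability tending to one as $N\to\infty$.

(c) There is an absolute constant $c_0>0$ with the following property. If $\delta=\beta_0-\beta>0$ and
$$N\le c_0\,\beta^2\delta^{-2}L\log L,$$
then it fails at level $\beta$ with probability tending to one as $L\to\infty$, uniformly in $N$ and $m$.

**Proof.** In case (a), $X^T$ has a nonzero kernel.

Case (b) is the argument of Dwork et al. (2007). The first column $z$ of $X^T$ has independent standard normal entries. Choose $0<\tau'<\tau$ with $\mathbb P\{|Z|>\tau'\}<\beta$. By the law of large numbers, with probability tending to one, fewer than $k$ entries exceed $\tau'$ in absolute value and they carry more than half of $\|z\|_1$.

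For (c), we may assume $N\ge L$ by (a). Throughout, $L$ is large in terms of $\beta$.

*Step 1: failure when $N\le c\beta^2L\log L$.* Take $\ell=\lfloor\beta L/12\rfloor$, so that $k\ge\beta N/2\ge6\ell$. Fix $\omega\in\mathcal F_\ell$, and shift the first input channel by
$$h(t)=\frac{40}\beta\sqrt{\frac2\ell}\,\cos(\omega t)\,\mathbf 1_{\{1\le t\le k-\ell\}} .$$
Then $\|h\|_2^2\le CN/(\beta^2L)$.

The resulting shift $r$ of $z^\omega$ is supported in $\{1,\dots,k\}$, and it equals $(40/\beta)\cos(\omega t)$ for $\ell\le t\le k-\ell$. This range contains at least $k/(2\ell)$ disjoint runs of $\ell$ consecutive integers. On each run, $\sum|\cos\omega t|\ge\sum\cos^2\omega t=\ell/2$. Thus $\|r\|_1\ge10k/\beta\ge5N$.

By Markov's inequality, $\|z^\omega\|_1\le2N$ with probability at least $1/2$. On that event,
$$\Psi(z^\omega+r)\ge\|r\|_1-\|z^\omega\|_1\ge3N .$$
The likelihood ratio of the shifted input has second moment $e^{\|h\|_2^2}$. Cauchy–Schwarz therefore gives
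$$\mathbb P\{\Psi(z^\omega)\ge3N\}\ge\tfrac14e^{-\|h\|_2^2}\ge\ell^{-1/8},$$
provided $c$ is small. Lemma 13 applies.

Step 1 proves (c) when $\delta$ exceeds any given absolute constant, after reducing $c_0$. We may now assume that $\delta$ is below a small absolute constant and that $N\ge cL\log L$. In particular, $N/L\to\infty$. Take $\ell=L$, fix $\omega\in\mathcal F_L$, and put
$$z=z^\omega,\qquad W=\sum_t\big(\mathbb Eg(Z)-g(z_t)\big).$$

*Step 2: exponential moments of $W$.* We claim that, for an absolute constant $c_1\in(0,1)$,
$$e^{c_1\lambda^2NL}\le\mathbb Ee^{\lambda W}\le e^{\lambda^2NL/2}\qquad(0<\lambda\le c_1/L). \tag{14}$$
The upper bound holds for all $\lambda$ by (G), since $W$ is $\sqrt{NL}$-Lipschitz in the input.

For the lower bound, choose $\lfloor N/(3L)\rfloor$ windows of $2L$ consecutive times in $\{1,\dots,N\}$, separated by gaps of length $L$. Each $z_t$ involves at most one window. So the conditional expectation of $W$, given the inputs in the windows, is a sum $\sum_iF_i$ of independent centered variables, one for each window. At most $3L$ outputs involve a given window. Hence $F_i$ is $\sqrt3L$-Lipschitz, and $\mathbb E|F_i|^3\le CL^3$ by (G).

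We bound the variance of $F_i$ from below by its fourth Hermite component. Two integrations by parts give
$$\mathbb E[g(Z)(Z^4-6Z^2+3)]=-2\tau^2/\sqrt{2\pi}\ne0 .$$
Let $v^{(t)}$ be the coefficient vector of $z_t$ restricted to window $i$. Orthogonality of Hermite polynomials gives
$$\mathbb EF_i^2\ge c\sum_{t,t'}\langle v^{(t)},v^{(t')}\rangle^4 .$$
Keep only the $L+1$ consecutive outputs that depend solely on this window. For two of them at distance $j\le L/2$, the inner product is $(1-j/L)\cos(\omega j)+O(1/L)$. Also $\sum_{j\le L/2}\cos^4(\omega j)\ge cL$, uniformly for $\omega\in[\pi/4,3\pi/4]$. Thus $\mathbb EF_i^2\ge cL^2$.

Since $e^x\ge1+x+x^2/2+x^3/6$, we get $\mathbb Ee^{\lambda F_i}\ge1+c\lambda^2L^2$ when $\lambda L$ is small. Jensen's inequality gives $\mathbb Ee^{\lambda W}\ge\prod_i\mathbb Ee^{\lambda F_i}$, which proves (14).

Now take $\lambda=10\delta/(c_1L)$ and put $C_1=200/c_1^2$. By the Paley–Zygmund inequality, $e^{\lambda W}\ge\frac12\mathbb Ee^{\lambda W}$ with probability at least $\frac14e^{-2\lambda^2NL}$. On that event, $W\ge10\delta N-\lambda^{-1}\log2$. As $N/L\to\infty$, we conclude that
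$$\mathbb P\{W\ge9\delta N\}\ge\tfrac14e^{-C_1\delta^2N/L}. \tag{15}$$

*Step 3: from $W$ to $\Psi$.* Let $\tau_k$ be the $k$-th largest of the $|z_t|$, and let $n(a)=|\{t:|z_t|>a\}|$. Comparing the $k$ largest entries with the entries above $\tau$ gives
$$\Psi(z)\ge W-2\tau(\beta_0N-k)-2\,|\tau_k-\tau|\,|n(\tau)-k| . \tag{16}$$

Entries of $z$ in the same residue class modulo $L$ are independent. Hölder's inequality over these classes and Hoeffding's lemma give
$$\mathbb P\big\{|n(a)-N\,\mathbb P\{|Z|>a\}|>xN\big\}\le2e^{-2x^2N/L}.$$
Use this with $x=\sqrt{C_1}\,\delta$, at $a=\tau$ and $a=\tau\pm10x$. The density of $|Z|$ exceeds $0.35$ near $\tau$, and $0\le\beta_0N-k\le\delta N+1$. Hence, except with probability $6e^{-2C_1\delta^2N/L}$,
$$|\tau_k-\tau|\le10x,\qquad|n(\tau)-k|\le3xN .$$
For small $\delta$, (16) then gives $\Psi(z)\ge W-6\delta N$. Together with (15), and again because $N/L\to\infty$,
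$$\mathbb P\{\Psi(z)\ge3\delta N\}\ge\tfrac18e^{-C_1\delta^2N/L}\ge L^{-1/8},$$
provided $c_0$ is small. Lemma 13 completes the proof. $\square$

**Remark 15.** The factor $\log L$ is a cost of the convex relaxation. Let $m=1$. Every $L\times L$ minor of $X$ is a nonzero polynomial in the input. To check this, substitute $u(t)=\sum_{j=1}^Lx_j^t$ with distinct $x_j>0$; the minor factors into two nonzero generalized Vandermonde determinants. So any $L$ columns of $X$ are almost surely independent. By Theorem 8 of Jiang and Fang (2015), ℓ₀-norm minimization then recovers $\theta_1$ from noise-free data as soon as $N\ge L/(1-2\beta)$.

## 6. CONCLUSIONS

For lagged stationary Gaussian regressors satisfying Assumption 1, the ℓ₁-norm estimator tolerates every fraction of arbitrary switching below $\beta_0$, as it does for independent regressors. For a fixed fraction and fixed conditioning, a record of order $L(m+\log L)$ suffices. For white input, this order is also necessary.

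Some questions remain. For $L=1$ and white input, condition (8) has a factor $\log^2(1/\delta)$ that is absent from the bound of Karmalkar and Price (2019), so we gain nothing in that case. Our upper and lower bounds do not match in their dependence on $\beta$ as $\beta\to0$. The proof uses the independence of frequency bands, and therefore does not cover binary inputs. Finally, the autoregressive result requires nearby subsystems, and we do not know the exact threshold without that restriction.
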